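# Optimal Power Enhancement for Granger Causality Tests in Exponentially Large Heterogeneous Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which departures from Granger non-causality are detectable in a heterogeneous dynamic panel with $N$ units and $T$ periods, and constructs one power enhancement component that detects them. The test of Gu & Yu (2026) is shown to be consistent when some unit has Wald noncentrality of order $\log N\log\log T$, for sub-Gaussian data with $\log N=o(T^{1/7})$. We replace this region by an explicit criterion that covers every sparsity level and every profile of signal strengths. It gives the threshold $2\log N$ for a single causal unit and the full Ingster–Donoho–Jin boundary for sparse alternatives. We need only $\log N=o(T)$ and error moments of some order above two. A lower bound shows that the criterion and the growth condition are sharp. The size distortion obeys a finite-sample bound that requires no stationarity.

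## 1. Introduction

One series Granger-causes another when its lags help to predict the other, given the latter's own history (Granger, 1969). The panel version of the question goes back to Holtz-Eakin et al. (1988), who imposed common dynamics on all units. Two tests are now standard for heterogeneous panels. The DH test (Dumitrescu & Hurlin, 2012) averages unit-level Wald statistics, so its centering errors accumulate as $N$ grows. The HPJ test (Juodis et al., 2021) uses a bias-corrected pooled estimator and is analyzed with $N/T$ bounded. Both lose power when few units are causal.

Gu & Yu (2026) address this loss through the power enhancement (PE) principle of Fan et al. (2015). They add a thresholded maximum of Wald statistics to a baseline test. Their Theorems 3.8 and 3.10 state that size is preserved if $\log N=o(T^{1/7})$, and that power tends to one if the noncentralities satisfy $\max_i\lambda_i>c\log N\log\log T$ with $c>2$.

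For independent Gaussian means, much weaker signals are detectable (Ingster, 1997; Donoho & Jin, 2004; Cai & Wu, 2014). Extensions to unknown noise laws include Delaigle et al. (2011), who take the dimension polynomial in the sample size, as well as Zhong et al. (2013) and Qiu (2025). Wu et al. (2026) attain the one-signal boundary under heavy tails, and Kock & Preinerstorfer (2024) enhance power by combining $p$-norms. These works concern means of independent observations. In a dynamic panel, each Wald statistic has an unknown null law that depends on the unit's dynamics and on feedback from the response to the covariate. Counts of threshold exceedances are therefore hard to center when $N$ is large.

In this work we avoid estimating those null laws. Most of the sample is used to screen units. Two short final windows then give estimates of the causal coefficients whose bias is exponentially small and has an observable bound. The table compares the guarantees.

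| | Gu & Yu (2026) | This paper |
|---|---|---|
| One causal unit | $\lambda_i>c\log N\log\log T$, $c>2$ | $\lambda_i>c\log N$, $c>2$ (sharp) |
| Many weaker signals | not covered | sharp boundary |
| Panel size | $\log N=o(T^{1/7})$ | $\log N=o(T)$ (sharp) |
| Errors | independent, sub-Gaussian | martingale differences, $p>2$ moments |
| Null bound for the component | needs stationarity | any $N,T$ and any dynamics |
| Valid baseline test | assumed | constructed |

The power results use a uniform version of ergodicity, and Remark 3.8 shows that some such uniformity is unavoidable. A variant of the component keeps the sharp one-unit threshold under arbitrary contemporaneous dependence between units.

## 2. Methods

### 2.1. Model Setup

We observe $(x_{i,t},y_{i,t})$ for $i\in[N]$ and $1-K\le t\le T$, with $K$ fixed. For $t\ge1$,
$$
y_{i,t}=\alpha_i+\sum_{k=1}^K\gamma_{ik}y_{i,t-k}+\sum_{k=1}^K\beta_{ik}x_{i,t-k}+\epsilon_{i,t}=z_{i,t}^\top\theta_i+\epsilon_{i,t}. \tag{1}
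$$
Here $z_{i,t}\in\mathbb R^d$, $d=2K+1$, stacks the constant $1$ and the lags. Write $\beta_i=R\theta_i$ with $R=[0,I_K]$. The null hypothesis $H_0$ is that $\beta_i=0$ for all $i$.

**Notation.** $\mathcal F_t$ is generated by all data up to time $t$. We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ and $\|\cdot\|_F$ for operator and Frobenius norms, $\|\cdot\|_q$ for the $L^q$ norm, and $\bar\Phi$ for the normal upper tail. A *window* $I$ is a set of consecutive periods in $[T]$. Put $\widehat Q_{i,I}=|I|^{-1}\sum_{t\in I}z_{i,t}z_{i,t}^\top$. The least-squares Wald statistic on $I$ is
$$W_{i,I}=|I|\,\hat\beta^\top(\hat\sigma^2R\widehat Q_{i,I}^{-1}R^\top)^{-1}\hat\beta,$$
set to zero when undefined. Constants $c,C>0$ do not depend on $i,N,T$.

### 2.2. Power Enhancement (PE)

Let $N\ge2$ and $4\le a\le T$. A default choice is $a=\max\{4,\log\min(\log N,T/\log N)\}$. Put $m=\lfloor T/a\rfloor$ and $n=T-2m$.

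**Screening.** For integers $1\le j,M\le2\sqrt{\log N}$, take $j^2$ consecutive blocks of length $\lfloor n/j^2\rfloor$ in $[n]$, and define
$$
S_{j,M}=\{i:\ W_{i,I}>M^2\text{ for all but at most }j^2/M\text{ of these blocks }I\}. \tag{2}
$$
Note that $S_{1,1}=[N]$.

**Confirmation.** Index the last two windows of length $m$ by $r=1,2$. For unit $i$ and window $r$, start from $D=(m/a)R$ and run forward through the window:
$$
v_t=\frac{Dz_{i,t}}{|z_{i,t}|^2},\qquad h_{i,t}=\frac{v_t}{\max(1,|v_t|)},\qquad D\leftarrow D-h_{i,t}z_{i,t}^\top. \tag{3}
$$
Call the final matrix $D_{i,r}$. Let $\omega_{i,r}=T\|D_{i,r}\|_F$ and $b_{i,r}=m^{-1/2}\sum_t h_{i,t}y_{i,t}$, summing over window $r$. Define
$$
V_i=b_{i,1}^\top b_{i,2}-\Delta_i,\qquad \Delta_i=|b_{i,1}|\omega_{i,2}+|b_{i,2}|\omega_{i,1}+\omega_{i,1}\omega_{i,2}.
$$
The product estimates $m|\beta_i|^2/a^2$, and $\Delta_i$ bounds the error left by the recursion.

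**The component.** Let $U_{j,M}=|S_{j,M}|^{-1/2}\sum_{i\in S_{j,M}}V_i$, which is zero for an empty set, and
$$
J=\sqrt N\,\max_{j,M}\ U_{j,M}\,\mathbf 1\{U_{j,M}>ajM\}. \tag{4}
$$
The dependence-robust variant $J^\dagger$ uses $|S_{j,M}|^{-1}$ in place of $|S_{j,M}|^{-1/2}$. The enhanced statistic is $T_{pivotal}+J$. As a baseline $T_{pivotal}$ we propose
$$Z=\sum_{i=1}^NV_i\Big/\Big(\sum_{i=1}^NV_i^2\Big)^{1/2}.$$

*Remark 2.1 (Origin of the ingredients).* Selecting on one subsample and testing on another is classical (Cox, 1975; Wasserman & Roeder, 2009). Block voting is the device behind median-of-means, and estimating a squared norm by cross-products is as in Chen & Qin (2010). Recursion (3) modifies the predictable weights of Deshpande et al. (2018), replacing their ridge penalty by a norm constraint.

## 3. Theoretical Properties

Proofs are in Appendix A. The model may change with $(N,T)$, while $p\in(2,4]$, $C_0\ge1$ and the integers $\ell_\delta$ below stay fixed.

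**Assumption 3.1.** $\mathbb E(\epsilon_{i,t}\mid\mathcal F_{t-1})=0$, $\mathbb E(\epsilon_{i,t}^2\mid\mathcal F_{t-1})=\sigma_i^2\in[C_0^{-1},C_0]$, and $\mathbb E(|\epsilon_{i,t}|^p\mid\mathcal F_{t-1})\le C_0$.

**Assumption 3.2.** $|\theta_i|\le T$ and $\mathbb E|z_{i,t}|^2\le C_0$. There are nonrandom symmetric matrices $Q_i$ with eigenvalues in $[C_0^{-1},C_0]$ such that, for each $\delta\in(0,1)$ and any disjoint windows $I_1,\dots,I_B$ of length at least $\ell_\delta$,
$$
\mathbb P\big(\|\widehat Q_{i,I_k}-Q_i\|>\delta\text{ for all }k\le B\big)\le\delta^B. \tag{5}
$$

**Assumption 3.3.** The units are independent.

**Assumption 3.4.** $N,T,a\to\infty$, $a\log N=o(T)$ and $a^8=o(\log N)$.

Inequality (5) holds for uniformly stable VAR and VARMA processes with $p$ moments, with or without feedback (Lemma A.5). The default $a$ satisfies Assumption 3.4 whenever $N\to\infty$ and $\log N=o(T)$, and so does any more slowly diverging choice.

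The noncentrality of unit $i$ is $\lambda_i=T\beta_i^\top\Sigma_i^{-1}\beta_i$, where $\Sigma_i=\sigma_i^2RQ_i^{-1}R^\top$. Write $\lambda=(\lambda_1,\dots,\lambda_N)$ and $\mu_i=\sqrt{\lambda_i}$.

**Proposition 3.5.** *Assume only that $H_0$ holds, $|\theta_i|\le T$, and $\epsilon_t=(\epsilon_{i,t})_{i\le N}$ satisfies $\mathbb E(\epsilon_t\mid\mathcal F_{t-1})=0$.*

*(a) If $\mathbb E(\epsilon_t\epsilon_t^\top\mid\mathcal F_{t-1})\preceq C_0I_N$, then $\mathbb P(J\ne0)\le3C_0^2/a^2$.*

*(b) If $\mathbb E(\epsilon_{i,t}^2\mid\mathcal F_{t-1})\le C_0$ for each $i$, then $\mathbb P(J^\dagger\ne0)\le3C_0^2/a^2$.*

These bounds hold for every $N$ and $T$. They allow unit roots, explosive covariates and conditional heteroskedasticity.

**Proposition 3.6.** *Let Assumptions 3.1, 3.2 and 3.4 hold and fix $\kappa\in(0,1)$. For every sufficiently large fixed $M$, the following hold for large $N,T$ and all $i,j$, with $\tau=jM$:*

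*(a) $\big|\log\mathbb P(i\in S_{j,M})+\tfrac12(\tau-\mu_i)_+^2\big|\le\kappa\tau^2$.*

*(b) If $\mu_i\ge(1+\kappa)\tau$, then $\mathbb P(i\notin S_{j,M})\le2^{1-j^2}$.*

Thus, on the exponential scale, rule (2) acts like thresholding a $\mathcal N(\mu_i,1)$ variable at $\tau$. To state the main result, define $\Psi_N(\lambda)=\sum_{i=1}^N\psi_N(\lambda_i)$, where $\psi_N$ is the nondecreasing function
$$
\psi_N(x)=\begin{cases}N^{-1/2}(e^{x/2}-1),&0\le x\le\frac12\log N,\\ \exp\{-\frac12(\sqrt{2\log N}-\sqrt x)^2\},&\frac12\log N<x\le2\log N,\\ \infty,&x>2\log N.\end{cases}
$$

**Theorem 3.7** (Properties of the PE component). *Under Assumptions 3.1–3.4:*

*(i) $J\ge0$.*

*(ii) Under $H_0$, $\mathbb P(J=0)\to1$.*

*(iii) $\mathbb P(J\ge a\sqrt N)\to1$ along every sequence of alternatives such that, for some fixed $\eta\in(0,1)$,*
$$
\Psi_N\big((1-\eta)\lambda\big)/a^8\to\infty. \tag{6}
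$$

*(iv) Without Assumption 3.3, $J^\dagger$ satisfies (i) and (ii), and $\mathbb P(J^\dagger\ge a\sqrt N)\to1$ whenever $\max_i\lambda_i\ge(2+\eta)\log N$ for a fixed $\eta>0$.*

Substitution in $\psi_N$ shows that (6) holds in each of the following cases.

- **One unit:** $\max_i\lambda_i\ge c\log N$ with $c>2$. This contains the region of Gu & Yu (2026).
- **Sparse signals:** at least $N^{1-\varsigma}$ units have $\lambda_i\ge2\rho\log N$ with $\rho>\rho^*(\varsigma)$. Here $\rho^*(\varsigma)=\varsigma-\frac12$ on $(\frac12,\frac34]$ and $\rho^*(\varsigma)=(1-\sqrt{1-\varsigma})^2$ on $(\frac34,1]$. This is the Ingster–Donoho–Jin boundary.
- **Dense signals:** $\sum_i\lambda_i\gg a^8\sqrt N$.

*Remark 3.8 (The role of Assumption 3.2).* Gu & Yu (2026) assume unit-by-unit ergodicity, but their proof applies a Bernstein bound to the Gram matrices uniformly in $i$. Some uniformity is necessary. Take $K=1$, $N=T$, $y_{i,t}=\beta_ix_{i,t-1}+\epsilon_{i,t}$ and $x_{i,t}=s_{i,t}g_{i,t}$, with $g,\epsilon$ i.i.d. standard normal. Let $s_{i,t}$ be an independent stationary chain on $\{1,(i+1)^{-1}\}$ that switches with probability $(i+1)^{-2}$. Their assumptions hold, and $\beta_N=1$ gives $\lambda_N\ge T/2$. Yet with probability tending to $1/2$, $s_{N,t}$ is small throughout the sample. Given that event, the Kullback–Leibler divergence from the null is $O(1/N)$. So no component can both vanish under the null and diverge under this alternative.

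On the other hand, their assumptions imply those of Proposition 3.5(a) for large $T$, because $\mathbb E(z_{i,t}^\top\theta_i)^2\le\mathbb Ey_{i,t}^2$ bounds $\theta_i$. Hence $J$ can always be added to their statistic without losing any of its guarantees.

**Theorem 3.9** (Null distribution). *Under Assumptions 3.1–3.4 and $H_0$, both $Z$ and $Z+J$ converge in distribution to $\mathcal N(0,1)$.*

A valid baseline therefore exists throughout the range $\log N=o(T)$.

**Theorem 3.10** (Properties of the enhanced test). *Let Assumptions 3.1–3.4 hold. Let $T_{pivotal}\ge-\sqrt N$ have asymptotic size $\alpha$ at a fixed critical value $q^\alpha$, as $Z$ does with $q^\alpha=\bar\Phi^{-1}(\alpha)$. The test that rejects when $T_{pivotal}+J\ge q^\alpha$ has (i) asymptotic size $\alpha$, (ii) power at least that of the baseline, and (iii) power tending to one under (6).*

For the converse, consider the Gaussian panels
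$$
y_{i,t}=\varrho_ix_{i,t-1}+(1-\varrho_i^2)^{1/2}g_{i,t},\qquad x_{i,t},\,g_{i,t}\ \text{i.i.d. }\mathcal N(0,1). \tag{7}
$$
Here $\lambda_i=T\varrho_i^2/(1-\varrho_i^2)$, and Assumptions 3.1–3.3 hold when $\max_i\lambda_i=O(T)$.

**Theorem 3.11** (Optimality). *Fix $N\ge2$, $T$ and $\lambda\in[0,\infty)^N$, and put $\tilde\lambda_i=(T+K-1)\log(1+\lambda_i/T)$. Let a test reject with probability $\alpha$ in (7) when all $\varrho_i=0$. Then there is a panel (7), whose noncentralities are a permutation of $\lambda$, against which its power is at most $\alpha+4\Psi_N(\tilde\lambda)$. This bound is $\alpha+o(1)$ in each of the following cases, with $N,T\to\infty$:*

*(i) $\Psi_N((1+\eta)\lambda)\to0$ for some fixed $\eta>0$.*

*(ii) $\log N/T\to c_*\in(0,\infty)$, and the only nonzero noncentrality is $c\log N$ with $c<(e^{2c_*}-1)/c_*$.*

Part (i) matches (6), up to the factors $1\pm\eta$ and the arbitrarily slowly diverging $a^8$. In particular, neither the constant $2$ nor the curve $\rho^*$ can be lowered. Part (ii) permits some $c>2$, so $\log N=o(T)$ cannot be relaxed to $\log N=O(T)$.

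## 4. Discussion

Unknown unit-specific dynamics, feedback and heavy tails leave the first-order Gaussian detection boundary unchanged as long as $\log N=o(T)$. Optimality here is minimax over the positions and signs of the effects. A pooled test can do better when dense effects share a sign.

The results are theoretical, and we report no simulations. The bound in Proposition 3.5 decays slowly for the default $a$, so the cutoffs would need calibration in short panels. Sharp power under unit roots, and the boundary for many weak signals under strong common factors, are not addressed.

# Appendix

## A. Technical Lemmas and Proofs

We use three standard facts about martingale differences $X_k$.

- For $1\le q\le2$, $\mathbb E|\sum X_k|^q\le2\sum\mathbb E|X_k|^q$ (von Bahr & Esseen, 1965).
- For $q\ge2$, $\|\sum X_k\|_q^2\le C_q\sum\|X_k\|_q^2$ (Burkholder's and Minkowski's inequalities).
- If the conditional variances of an array have a sum tending to a constant $v$, and $\sum\mathbb E|X_k|^p\to0$ for some $p>2$, then $\sum X_k\Rightarrow\mathcal N(0,v)$ (Hall & Heyde, 1980, Corollary 3.1 and the remarks following it).

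### A.1. Lemmas

Call a window $I$ *$\delta$-good* for unit $i$ if $\|\widehat Q_{i,I}-Q_i\|\le\delta$ and $\max_{t\in I}|z_{i,t}|^2\le\delta|I|$. Otherwise call it *bad*.

**Lemma A.1.** *Under Assumption 3.2, for each $\delta\in(0,1)$ there is $\ell'_\delta$ with the following property. Among any $B$ disjoint windows of length at least $\ell'_\delta$, the probability that at least $k$ are bad is at most $2^B\delta^k$.*

*Proof.* Let $L=\lceil2(C_0+1)/\delta\rceil$ and $\ell'_\delta=L\ell_{\delta/L}$. Cut each window $I$ into $L$ pieces whose lengths differ by at most one. Suppose every piece has Gram matrix within $\delta/L$ of $Q_i$. Then so does $I$, and $|z_{i,t}|^2\le(2|I|/L)(C_0+1)\le\delta|I|$, so $I$ is good. By (5), $k$ specified windows are therefore all bad with probability at most $L^k(\delta/L)^k$. Take a union bound over subsets. ∎

**Lemma A.2.** *Let Assumptions 3.1 and 3.2 hold and fix $M,q>0$. There is $\delta_0>0$ such that for all $\delta\le\delta_0$, all $i$ and all $I=\{t_0+1,\dots,t_0+\ell\}$, almost surely*
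$$
\mathbb P(W_{i,I}>M^2,\ I\text{ good}\mid\mathcal F_{t_0})\le\pi+q,\qquad
\mathbb P(W_{i,I}\le M^2,\ I\text{ good}\mid\mathcal F_{t_0})\le1-\pi+q,
$$
*where $\pi=\mathbb P\{\chi^2_K(\ell\lambda_i/T)>M^2\}$.*

*Proof.* Otherwise there is a sequence of models, units and windows, with $\delta\to0$, for which one inequality fails on an event in $\mathcal F_{t_0}$ of positive probability. Condition on that event, which preserves Assumption 3.1 on $I$, and drop the index $i$. Since $|z_t|\ge1$, a good window has $\ell\ge1/\delta$, so $\ell\to\infty$. Pass to a subsequence along which $Q$ and $\sigma$ converge, and $w=\sqrt\ell\,\Sigma^{-1/2}\beta$ either converges or has $|w|\to\infty$.

Let $\tilde z_t=z_t$ before the first $t\in I$ at which $|z_t|^2>\delta\ell$ or $\ell^{-1}\sum_{s=t_0+1}^tz_sz_s^\top\not\preceq Q+\delta I_d$. From that time on, let $\tilde z_t=0$. This sequence is predictable and equals $z_t$ when $I$ is good. Put $\Gamma=Q+\delta I_d-\ell^{-1}\sum\tilde z_t\tilde z_t^\top\succeq0$. With additional independent vectors $g_k\sim\mathcal N(0,I_d)$, set
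$$
\zeta=\frac1{\sigma\sqrt\ell}\sum_{t\in I}\tilde z_t\epsilon_t+\frac1{\sqrt\ell}\sum_{k=1}^\ell\Gamma^{1/2}g_k.
$$
The conditional covariances of these $2\ell$ martingale increments sum exactly to $Q+\delta I_d$. Their $p$th moments sum to at most $C\delta^{(p-2)/2}$. Hence $G:=\sigma\Sigma^{-1/2}RQ^{-1}\zeta\Rightarrow\mathcal N(0,I_K)$.

On the good event $\|\Gamma\|\le2\delta$, so there $\zeta_0:=(\sigma\sqrt\ell)^{-1}\sum z_t\epsilon_t=\zeta+o_p(1)$. Least squares gives
$$\sqrt\ell(\hat\beta-\beta)=\sigma R\widehat Q^{-1}\zeta_0,\qquad(\ell-d)\hat\sigma^2=\sum\epsilon_t^2-\sigma^2\zeta_0^\top\widehat Q^{-1}\zeta_0.$$
Also $\ell^{-1}\sum\epsilon_t^2=\sigma^2+o_p(1)$ by von Bahr–Esseen. So on the good event, $W$ equals a variable of the form $\widetilde W=(1+o_p(1))|w+G+o_p(1)|^2$. As $|w|^2=\ell\lambda/T$, we obtain $\mathbb P(\widetilde W>M^2)-\pi\to0$, a contradiction. ∎

For the confirmation windows, define
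$$\vartheta_i=\frac{\sqrt m}{a}\beta_i,\qquad\xi_{i,r}=\frac1{\sqrt m}\sum_th_{i,t}\epsilon_{i,t},\qquad V_i^\circ=(\vartheta_i+\xi_{i,1})^\top(\vartheta_i+\xi_{i,2}).$$

**Lemma A.3.** *Suppose $|\theta_i|\le T$ and the errors are as in Proposition 3.5(a); $H_0$ is not assumed. Then $V_i^\circ-2\Delta_i\le V_i\le V_i^\circ$. For any $\mathcal F_n$-measurable set $S$, with $\Theta_S=\sum_{i\in S}|\vartheta_i|^2$,*
$$
\mathbb E\Big(\sum_{i\in S}V_i^\circ\,\Big|\,\mathcal F_n\Big)=\Theta_S,\qquad \operatorname{Var}\Big(\sum_{i\in S}V_i^\circ\,\Big|\,\mathcal F_n\Big)\le2C_0\Theta_S+C_0^2|S|.
$$
*For errors as in Proposition 3.5(b), the same holds with the variance bound multiplied by $|S|$.*

*Proof.* Recursion (3) telescopes to
$$
\sum_th_{i,t}z_{i,t}^\top=(m/a)R-D_{i,r}. \tag{S.1}
$$
Thus $b_{i,r}=\vartheta_i+\xi_{i,r}-m^{-1/2}D_{i,r}\theta_i$. The last term has norm at most $\omega_{i,r}$, so $|b_{i,1}^\top b_{i,2}-V_i^\circ|\le\Delta_i$. This gives the first claim.

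The weights $h_{i,t}$ are predictable with norm at most one. Let $u_i$ be vectors known at the start of window $r$. Conditionally on that time, $\sum_{i\in S}u_i^\top\xi_{i,r}$ has mean zero and variance at most $C_0\sum_{i\in S}|u_i|^2$. Also $\mathbb E(|\xi_{i,1}|^2\mid\mathcal F_n)\le C_0$. Apply these facts to the two uncorrelated terms in
$$\sum_{i\in S}V_i^\circ-\Theta_S=\sum_{i\in S}\vartheta_i^\top\xi_{i,1}+\sum_{i\in S}(\vartheta_i+\xi_{i,1})^\top\xi_{i,2}.$$
In case (b), the conditional covariance of $(\epsilon_{i,t})_{i\in S}$ has norm at most its trace, which is at most $C_0|S|$. ∎

**Lemma A.4.** *Under Assumptions 3.1, 3.2 and 3.4, $\mathbb P(\|D_{i,r}\|_F>e^{-cm})\le e^{-cm}$ for large $N,T$. Moreover $\sum_{i=1}^N\Delta_i=o_p(1)$.*

*Proof.* One step of (3) lowers $\|D\|_F^2$ by
$$|z_t|^2(2h_t^\top v_t-|h_t|^2)\ge\min(|v_t|,|v_t|^2).$$
Fix $\delta=\min\{1/16,1/(2C_0)\}$ and $\ell=\ell'_\delta$. Take $B=\lfloor m/\ell\rfloor$ consecutive pieces of length $\ell$ in the window.

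Consider a good piece. Let $D$ be the matrix at its start and $v^*$ the largest $|v_t|$ on it. Since $|z_t|^2\le\ell$, the running matrix stays within $(\ell-1)\sqrt\ell\,v^*$ of $D$ before each step. Hence
$$|Dz_t|\le\ell v^*+(\ell-1)\ell v^*=\ell^2v^*.$$
The average of $|Dz_t|^2$ over the piece is at least $\|D\|_F^2/(2C_0)$. So $v^*\ge c_1\|D\|_F$, where $c_1=\ell^{-2}(2C_0)^{-1/2}<1$. The squared norm falls by at least $c_1^2\min(\|D\|_F,\|D\|_F^2)$, so the norm falls by at least $\frac12c_1^2\min(1,\|D\|_F)$.

By Lemma A.1, at least $B/2$ pieces are good with probability at least $1-2^{-B}$. The norm never increases and starts at $\sqrt K\,m/a=o(B)$. After $o(B)$ good pieces it is at most one, and each further good piece multiplies it by at most $1-c_1^2/2$. This proves the first claim.

Assumption 3.4 gives $m\gg\log N$ and $m\gg\sqrt T$, so $NT^3e^{-cm}\to0$. With probability tending to one, all $\omega_{i,r}\le Te^{-cm}\le1$, and then
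$$\sum_i\Delta_i\le Te^{-cm}\sum_i\big(3+2|\vartheta_i|+|\xi_{i,1}|+|\xi_{i,2}|\big).$$
The right side has expectation at most $CNT^3e^{-cm}$. ∎

**Lemma A.5.** *Let $z_{i,t+1}$ be an affine function, with uniformly bounded coefficients, of a fixed-dimensional state $s_t=As_{t-1}+u_t$ adapted to a filtration $(\mathcal G_t)$. Suppose, uniformly in $i$, that $\|A^h\|\le C\phi^h$ with $\phi<1$ and $\mathbb E|s_0|^2\le C$. Suppose that, given $\mathcal G_{t-1}$, $u_t$ has mean zero, constant covariance $\Omega$ and $p$th moment at most $C$. Then (5) holds with $Q_i$ the stationary second-moment matrix of $z_{i,t}$.*

*Proof.* Let $\bar s$ and $\widehat\Gamma$ be the averages of $s_k$ and $s_ks_k^\top$ over $t\le k<t+\ell$. Put $E=\widehat\Gamma-\sum_{h\ge0}A^h\Omega(A^h)^\top$. Then
$$\ell(I-A)\bar s=s_t-s_{t+\ell}+\sum_ku_{k+1},$$
$$\ell(E-AEA^\top)=s_ts_t^\top-s_{t+\ell}s_{t+\ell}^\top+\sum_k\big(As_ku_{k+1}^\top+u_{k+1}s_k^\top A^\top+u_{k+1}u_{k+1}^\top-\Omega\big).$$
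The maps $I-A$ and $E\mapsto E-AEA^\top$ have bounded inverses. With $L_t=1+|s_t|$, we have $\mathbb E(|s_k|^2\mid\mathcal G_t)\le CL_t^2$ for $k\ge t$. So von Bahr–Esseen gives $\mathbb E(|\bar s|+\|E\|\mid\mathcal G_t)\le CL_t^2\ell^{-c}$.

Let $F$ be the event that the Gram matrix on $\{t+1,\dots,t+\ell\}$ deviates from $Q_i$ by more than $\delta$. Then $\mathbb P(F\mid\mathcal G_t)\le CL_t^2\ell^{-c}/\delta$. The vector $s_{t+\ell}-A^\ell s_t$ has bounded conditional second moment, so Cauchy–Schwarz yields
$$\mathbb E(L_{t+\ell}\mathbf 1_F\mid\mathcal G_t)\le C(\phi^\ell+\delta^{-1/2}\ell^{-c/2})L_t.$$
Across a gap between windows, $\mathbb E(L_{t+h}\mid\mathcal G_t)\le CL_t$. Iterating over $B$ windows of length at least $\ell$ bounds the probability in (5) by $[C'(\phi^\ell+\delta^{-1/2}\ell^{-c/2})]^B$. This is at most $\delta^B$ for large $\ell$. ∎

### A.2. Proof of Proposition 3.5

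Under $H_0$, $\Theta_S=0$. By Lemma A.3, $U_{j,M}$ in case (a), and its robust version in case (b), is bounded above by a variable with second moment at most $C_0^2$. Chebyshev's inequality and a union bound give the bound $\sum_{j,M\ge1}C_0^2/(ajM)^2\le3C_0^2/a^2$. ∎

### A.3. Proof of Proposition 3.6

Take $M\ge24/\kappa^2$. Put $B=j^2$, $\ell=\lfloor n/B\rfloor$, $s=\sqrt{B\ell/T}$ and $v=\mu_i/\tau$. Uniformly in $j$, $\ell\to\infty$ and $s\to1$. In Lemma A.2,
$$\pi=\mathbb P(|G+svMe_1|>M),\qquad G\sim\mathcal N(0,I_K).$$
Apply that lemma with $q=\bar\Phi(M)/2\le\pi/2$, and fix $\delta\le\delta_0$ with $2\delta^{1/(2M)}\le q/2$. Let $F$ be the event that at least $B/(2M)$ blocks are bad. By Lemma A.1, $\mathbb P(F)\le q^B/2$. Say that a block *passes* if $W_{i,I}>M^2$, and write $P=\mathbb P(i\in S_{j,M})$.

*Part (a).* Given the past, each block passes or is bad with probability at least $\pi/2$. If all blocks do so and $F$ fails, the unit is selected. Thus $P\ge\frac12(\pi/2)^B$.

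Conversely, if the unit is selected and $F$ fails, at least $(1-2/M)B$ blocks are good and pass. Each does so with conditional probability at most $\min(1,2\pi)$. Thus
$$P\le2^B(2\pi)^{(1-2/M)B}+q^B\le2\cdot4^B\pi^{(1-2/M)B}.$$
Since $|\log\pi|\le CM^2$, these bounds give $|\log P-B\log\pi|\le CBM$.

With $u=M(1-sv)_+$ we have $\bar\Phi(u)\le\pi\le\mathbb P(|G|\ge u)$. Hence $|\log\pi+u^2/2|\le C\log M$. Also $|Bu^2-(\tau-\mu_i)_+^2|\le2(1-s)\tau^2$. The total error is at most $(C/M+o(1))\tau^2$, with $C$ depending only on $K$. This proves (a).

*Part (b).* Eventually $sv\ge1+\kappa/2$, so $1-\pi+q\le\bar\Phi(\kappa M/2)+q\le e^{-\kappa^2M^2/8}$. If the unit is not selected and $F$ fails, at least $B/(2M)$ blocks are good and do not pass. Hence
$$1-P\le q^B+2^Be^{-\kappa^2MB/16}\le2^{1-B}.\qquad∎$$

### A.4. Proof of Theorem 3.7

Non-negativity is immediate. The null statements follow from Proposition 3.5, since Assumption 3.3 makes the conditional error covariance diagonal.

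**A sufficient condition.** Fix a nonrandom sequence $(j,M)$, and write $S=S_{j,M}$ and $\tau=jM$. We claim that $\mathbb P(J\ge a\sqrt N)\to1$ if
$$
\frac{\sum_{i\in S}\lambda_i}{a^4\tau\sqrt{|S|}}\to\infty\quad\text{in probability}. \tag{S.2}
$$
Indeed, $|\vartheta_i|^2\asymp\lambda_i/a^3$, so $H=\Theta_S/\sqrt{|S|}$ satisfies $H/(a\tau)\to\infty$ in probability. By Lemma A.3, $|S|^{-1/2}\sum_{i\in S}V_i^\circ$ has conditional mean $H$ and variance at most $2C_0H+C_0^2$. Chebyshev's inequality and Lemma A.4 give $U_{j,M}\ge H/2-1>a\tau$ with probability tending to one. The same argument applies to $J^\dagger$, without independence, when $|S|$ replaces $\sqrt{|S|}$.

**Setup.** Since $1-\eta\le(1-\eta/2)^2$, after halving $\eta$ we may assume that
$$\Psi:=\sum_i\psi_N(\nu_i^2)\gg a^8,\qquad\nu_i=(1-\eta)\mu_i.$$
Let $u_N=\sqrt{2\log N}$ and $\kappa=\eta^2/32$. Fix $M$ as in Proposition 3.6, with $\kappa M^2\ge1$.

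At level $\tau=jM$, let $X_j$ count the selected units with $\mu_i>\kappa\tau$, and let $Y_j$ count the other selected units. Proposition 3.6(a) gives
$$
\mathbb EY_j\le w_j:=N\exp(-\tau^2/2+2\kappa\tau^2).
$$
By passing to subsequences, we may assume that one of the following three cases holds throughout.

**Case 1: $\max_i\mu_i\ge(1+\eta/2)u_N$.** Take $j=\lceil(1+\eta/4)u_N/M\rceil$. Because $(1+\kappa)(1+\eta/4)<1+\eta/2$, Proposition 3.6(b) shows that $S$ is nonempty with probability tending to one. Because $(1-4\kappa)(1+\eta/4)^2>1$, we have $w_j\to0$. So, with probability tending to one,
$$|S|^{-1}\sum_{i\in S}\lambda_i\ge\kappa^2\tau^2.$$
As $\tau\asymp\sqrt{\log N}\gg a^4$, both (S.2) and its version for $J^\dagger$ hold. Independence was not used, and $\eta$ can be arbitrarily small, so this also proves (iv).

Outside Case 1, all $\nu_i\le(1-\eta/2)u_N$ and $\Psi$ is finite. Put $\tau_i=\min(2\nu_i,u_N)$.

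**Case 2: units with $\tau_i<M/\kappa$ contribute at least $\Psi/2$.** For large $N$ these units have bounded $\nu_i$, so $\psi_N(\nu_i^2)\le C\lambda_i/\sqrt N$. Thus $\sum_i\lambda_i/\sqrt N\ge c\Psi$, and (S.2) holds for $S_{1,1}=[N]$.

**Case 3: units with $\tau_i\ge M/\kappa$ contribute at least $\Psi/2$.** Assign each such unit to $j=\lfloor\tau_i/M\rfloor$. Then $(1-\kappa)\tau_i\le\tau\le\tau_i\le u_N$, so $w_j\ge1$. Both finite branches of $\psi_N$ satisfy
$$
\log\psi_N(\nu_i^2)\le-\tfrac12\log N+\tfrac14\tau_i^2-\tfrac12(\tau_i-\nu_i)^2.
$$
Both $\tau_i-\nu_i$ and $\mu_i-\nu_i$ are at least $\eta\tau_i/2$. Therefore
$$(\tau-\mu_i)_+^2\le(\tau_i-\nu_i-\eta\tau_i/2)^2\le(\tau_i-\nu_i)^2-8\kappa\tau_i^2.$$
Combining these bounds with Proposition 3.6(a) and $\tau^2\ge(1-2\kappa)\tau_i^2$,
$$
\log\frac{\mathbb P(i\in S_{j,M})}{\sqrt{w_j}}\ \ge\ -\tfrac12(\tau-\mu_i)_+^2-\tfrac12\log N+\tfrac14\tau^2-2\kappa\tau^2\ \ge\ \log\psi_N(\nu_i^2)+\tfrac32\kappa\tau_i^2.
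$$
The last term is at least $j^2$. Also $\mu_i\ge\tau/2$, so unit $i$ counts toward $X_j$ when selected. Summing over units and their assigned levels gives
$$\sum_je^{-j^2}\,\mathbb EX_j/\sqrt{w_j}\ge\Psi/2.$$
Since $\sum_{j\ge1}e^{-j^2}<1/2$, some assigned level has $\mathbb EX_j\ge\Psi\sqrt{w_j}\ge\Psi$.

By independence, $\operatorname{Var}X_j\le\mathbb EX_j$. So $X_j\ge\mathbb EX_j/2$ with probability tending to one, while $Y_j=O_p(w_j)$. Finally,
$$
\frac{\sum_{i\in S}\lambda_i}{\sqrt{|S|}}\ge\frac{\kappa^2\tau^2X_j}{\sqrt{X_j+Y_j}}\ge\kappa^2\tau^2\min\Big\{\sqrt{X_j/2},\ \frac{X_j}{\sqrt{2Y_j}}\Big\}.
$$
As $\Psi\gg a^8$, the minimum divided by $a^4$ diverges in probability. This proves (S.2). ∎

### A.5. Proof of Theorem 3.9

Under $H_0$, the variables $V_i^\circ=\xi_{i,1}^\top\xi_{i,2}$ are independent and centered. For a vector $u$ known at the start of window $r$, Burkholder's inequality gives $\|u^\top\xi_{i,r}\|_p\le C\|u\|_p$. Hence $\mathbb E|\xi_{i,1}|^p$ and $\mathbb E|V_i^\circ|^p$ are bounded.

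We next bound the variance from below. Let $F_r=\{\|D_{i,r}\|_F\le e^{-cm}\}$. On $F_r$, (S.1) gives $|\sum_t(u^\top h_{i,t})z_{i,t}|\ge m|u|/(2a)$. By Cauchy–Schwarz,
$$
\frac m{2a}\mathbb E(|u|\mathbf 1_{F_r})\le\Big(\sum_t\mathbb E(u^\top h_{i,t})^2\Big)^{1/2}(C_0m)^{1/2}\le C_0m\,\|u^\top\xi_{i,r}\|_2. \tag{S.3}
$$
Taking $r=1$ and $u=e_1$ gives $\|\xi_{i,1}\|_2\ge c/a$. Interpolating between $L^1$ and $L^p$ then gives $\mathbb E|\xi_{i,1}|\ge ca^{-C}$. By Lemma A.4, $\mathbb E(|\xi_{i,1}|\mathbf 1_{F_2^c})\le Ce^{-cm/2}$, which is negligible in comparison. So (S.3) with $r=2$ and $u=\xi_{i,1}$ yields $\mathbb E(V_i^\circ)^2\ge ca^{-C}$.

Put $s_N^2=\sum_i\mathbb E(V_i^\circ)^2$. Since $a\le\log N$ eventually, $s_N\to\infty$ and
$$s_N^{-p}\sum_i\mathbb E|V_i^\circ|^p\le Ca^CN^{1-p/2}\to0.$$
Hence $s_N^{-1}\sum V_i^\circ\Rightarrow\mathcal N(0,1)$. Von Bahr–Esseen with exponent $p/2$ gives $s_N^{-2}\sum(V_i^\circ)^2\to1$ in probability. By Lemmas A.3 and A.4, replacing $V_i^\circ$ by $V_i$ changes the numerator and denominator of $Z$ by $o_p(1)$. Theorem 3.7(ii) gives the same limit for $Z+J$. ∎

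### A.6. Proof of Theorem 3.10

The enhanced test differs from the baseline only when $J\ne0$, which proves (i). Part (ii) follows from $J\ge0$. Under (6), $T_{pivotal}+J\ge(a-1)\sqrt N$ with probability tending to one, which proves (iii). The statistic $Z$ qualifies by Theorem 3.9 and because $|Z|\le\sqrt N$. ∎

### A.7. Proof of Theorem 3.11

We may assume that all $\tilde\lambda_i\le2\log N$. A unit in (7) supplies $T'=T+K-1$ independent standard bivariate normal pairs $(x_{t-1},y_t)$ with correlation $\varrho$. Its two remaining observations are independent of these pairs, and their law does not depend on $\varrho$.

Let $L_\varrho$ be the unit's likelihood ratio against $\varrho=0$. Note that $(1-\varrho^2)^{-T'}=e^{x}$, where $x$ is the unit's value of $\tilde\lambda_i$. Gaussian integration gives $\mathbb E_0L_\varrho L_{\varrho'}=(1-\varrho\varrho')^{-T'}$ and, for $1\le q\le2$,
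$$
\mathbb E_0L_\varrho^q=\big[(1-\varrho^2)^{q-1}\{1-(q-1)^2\varrho^2\}\big]^{-T'/2}\le e^{q(q-1)x/2}. \tag{S.4}
$$
The inequality uses $1-cu\ge(1-u)^c$ for $c,u\in[0,1]$.

**One signal.** Place one signal, with a random sign, uniformly among $k\le N$ null units. The total variation distance from the null is
$$d_k(x)=\tfrac12\mathbb E_0\Big|\frac1k\sum_{i\le k}(\bar L_i-1)\Big|,$$
where the $\bar L_i$ are independent copies of $\bar L=(L_\varrho+L_{-\varrho})/2$. We show that
$$
d_k(x)\le2\sqrt{N/k}\;\psi_N(x). \tag{S.5}
$$

Suppose $x\le\frac12\log N$. The moment $\mathbb E_0\bar L^2$ is the even part of the power series of $(1-u)^{-T'}$ at $u=\varrho^2$, and this series has positive coefficients. Also $T'\varrho^2=T'(1-e^{-x/T'})\ge x-x^2/2$. Therefore
$$\mathbb E_0\bar L^2-1\le e^x-1-x+x^2/2\le4(e^{x/2}-1)^2,$$
where the last step compares Taylor coefficients. Cauchy–Schwarz gives (S.5).

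Suppose $\frac12\log N<x\le2\log N$, and take $q=\sqrt{2\log N/x}\in[1,2]$. By von Bahr–Esseen, (S.4) and $\|\bar L-1\|_q\le2\|L_\varrho\|_q$,
$$d_k(x)\le2k^{1/q-1}e^{(q-1)x/2}=2(N/k)^{1-1/q}\psi_N(x).$$
Since $1-1/q\le1/2$, (S.5) follows.

**All signals.** Order $\lambda_1\ge\dots\ge\lambda_N$. Let $P_l$ be the mixture in which the first $l$ signals occupy distinct uniformly chosen units with independent random signs. Condition on the positions and signs of the first $l-1$ signals. Convexity then gives $\mathrm{TV}(P_{l-1},P_l)\le d_{N-l+1}(\tilde\lambda_l)$. Hence
$$
\mathrm{TV}(P_0,P_N)\le2\sum_{l=1}^N\sqrt{\frac N{N-l+1}}\ \psi_N(\tilde\lambda_l)\le4\Psi_N(\tilde\lambda).
$$
The last step is Chebyshev's sum inequality: the square roots increase with average at most $2$, while $\psi_N(\tilde\lambda_l)$ is nonincreasing. The power averaged under $P_N$ is thus at most $\alpha+4\Psi_N(\tilde\lambda)$, so some component of the mixture has power no larger.

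Part (i) follows from $\tilde\lambda_i\le(1+K/T)\lambda_i$. In part (ii), $\tilde\lambda_1/\log N\to\log(1+cc_*)/c_*<2$, so $\psi_N(\tilde\lambda_1)\to0$. ∎
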